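# Exact regression against heteroscedastic idiosyncratic factors, down to the weak-factor threshold

Claude

*Autonomous unpublished manuscript*

Factor-adjusted regression is usually justified one estimator at a time, and mostly for strong factors. This paper determines when the latent factors can be removed from the data altogether. In the Gaussian factor model with unknown heteroscedastic idiosyncratic variances, we construct a polynomial-time randomized transformation whose output is within $o(1)$ in total variation of an ordinary sparse linear model. The coefficients are unchanged. The sample size, noise level and sparse eigenvalues are asymptotically those available to an observer of the factors. Let $n$ be the number of observations, $p$ the number of covariates and $\theta$ the factor strength. For evenly spread loadings and standard sparsity, the transformation succeeds whenever $\theta\to\infty$ and $n\theta^2/p\to\infty$, and no transformation succeeds otherwise. Linear adjustments, including regression on estimated factors and spectral deconfounding, need $\theta\gg\min(\sqrt p,n)$. Selection consistency of the LASSO and oracle asymptotic normality follow down to the same threshold.

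AMS 2000 subject classifications: Primary 62J05, 62B15; secondary 62H25.

Keywords and phrases: Factor analysis, Hidden confounding, Weak factors, Total variation, Selection consistency.

## 1. INTRODUCTION

Common factors in the covariates obstruct variable selection in two ways. They correlate the relevant covariates with the irrelevant ones, and they confound the regression when they also affect the response. Kneip and Sarda [13] address this by adding principal components to the regression. Zhang and Ng [22] argue that maximum likelihood factor analysis [2] should be used instead when the idiosyncratic factors are heteroscedastic. They study selection consistency for $p=o(n)$ and pervasive factors, meaning that the strength $\theta$, the order of the squared singular values of the loading matrix, is proportional to $p$.

Behind this work is the hope that, after adjustment, one is left with an ordinary regression against the idiosyncratic factors. The literature confirms particular consequences of this hope. Low-dimensional inference is treated in [3], and selection, estimation and testing with pervasive factors in [6], [7] and [9]. The confidence intervals of [11] require $\theta$ to grow faster than $\sqrt p$. Estimation rates under weaker than pervasive factors are given in [19]. Most of these papers allow more general idiosyncratic distributions than we do, but each concerns specific statistics.

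We ask whether the hope itself is true in the model of [22]. Can the data be transformed so that their whole distribution is asymptotically that of an unconfounded linear model, with no loss in sample size or noise level? If so, the guarantees of every procedure for that linear model transfer at once.

The answer is yes exactly when $\theta\gg1+\sqrt{p/n}$. This is the scale at which principal components begin to recover the factors consistently; see [15]. Thus no rate of convergence of the estimated factors is needed. We also show that no linear adjustment reaches this threshold. In the regime $p=o(n)$ of [22], the results read as follows.

| Adjustment | Yields an ordinary linear model |
|---|---|
| Projecting out principal components | for no $\theta$ |
| Best linear filter | if and only if $\theta/\sqrt p\to\infty$ |
| Best transformation | if and only if $\theta\to\infty$ |

The main idea is to control the distribution of the residual confounding, which is too large to be neglected. One step of the likelihood iteration, run on held-out observations, has an error that is Gaussian up to harmless terms. If this estimate is subtracted and then discarded, the fixed confounding becomes a random effect with a known covariance. Adding a little noise makes it white.

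Several ingredients are borrowed. Linear mixed models [20] treat confounding as a random effect by assumption. Completing a Gaussian covariance with extra noise is standard in the comparison of experiments [14]. We also use factor scores with independent weights [8], the variance estimator of [12], split-sample instruments [1], and an instrumental version [10] of the Dantzig selector [5].

Section 2 gives the model and the transformation, Section 3 the main results, and Section 4 two applications. Section 5 concludes. Proofs and pilot estimators are in the appendices.

## 2. RANDOMIZED REGRESSION AGAINST IDIOSYNCRATIC FACTORS

### 2.1 Modeling covariates with weak factors

For $t=1,\dots,n$, let

$$y_t=b^Tf_t+\gamma^T\eta_t+\epsilon_t,\qquad x_t=\Lambda f_t+\eta_t. \tag{1}$$

Here $f_t\sim N(0,I_m)$, $\eta_t\sim N(0,\Phi)$ and $\epsilon_t\sim N(0,\sigma^2)$ are all independent, and $\Phi=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)$. Only $(x_t,y_t)$ is observed. The number of factors $m$ is fixed and known. Put

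$$c=b-\Lambda^T\gamma,\quad \Sigma=\Lambda\Lambda^T+\Phi,\quad \Gamma=\Phi^{-1}\Lambda,\quad \Theta=\Lambda^T\Gamma .$$

Then $y_t=x_t^T\gamma+c^Tf_t+\epsilon_t$, so $c$ measures the confounding. As in [22], conditioning on $x_t$ gives

$$y_t=x_t^T(\gamma+\beta)+e_t,\qquad \beta=\Gamma(I+\Theta)^{-1}c, \tag{2}$$

where $e_t\sim N(0,\tau^2)$ is independent of $x_t$ and $\tau^2=\sigma^2+c^T(I+\Theta)^{-1}c$. The task is to remove the dense vector $\beta$.

### 2.2 The transformation

Let $\pi=\pi_n$ tend slowly to zero. Set aside six blocks of $k=\lceil\pi n\rceil$ observations. From them, Appendix C constructs

- a diagonal estimate $\hat\Phi$ of $\Phi$;
- three $p\times m$ matrices $\hat\Gamma_1,\hat\Gamma_2,\hat\Gamma_3$, replicate estimates of the column space of $\Gamma$;
- a vector $\hat a\in\mathbb R^m$, computed without $\hat\Gamma_3$, such that each $\hat\Gamma_i\hat a$ estimates $\beta$.

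Let $(X_0,Y_0)$ contain the remaining observations, and let $n^*=n-6k-m$. Let $Q$, a function of the factor scores $X_0\hat\Gamma_1$, have $n^*$ orthonormal columns orthogonal to these scores. Draw $\zeta\sim N(0,I_{n^*})$ and define

$$\begin{aligned}
\hat E&=Q^TX_0,\qquad M=k^{-1}\|\hat a\|^2\hat E\hat\Phi^{-1}\hat E^T,\\
Y^*&=Q^TY_0-\hat E\hat\Gamma_3\hat a+(\pi I-M)_+^{1/2}\zeta .
\end{aligned} \tag{3}$$

The subscript $+$ denotes the positive part of a symmetric matrix. The output is $(\hat E,Y^*)$. The replicate $\hat\Gamma_3$ must not be used again.

## 3. MAIN RESULTS

### 3.1 Notation

The matrices $X,F,E$ have rows $x_t^T,f_t^T,\eta_t^T$, and $X_j$ is the $j$-th column of $X$. The Euclidean and operator norms are $\|\cdot\|$. The Frobenius norm, largest row norm and largest absolute entry are $\|\cdot\|_F$, $\|\cdot\|_{\rm row}$ and $\|\cdot\|_{\max}$. Throughout, $n,p\to\infty$, $L=\log p$, and $C$ denotes constants.

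Fix $C_0\ge4$. Given sequences $\theta,B,d\ge1$ and $\ell\le C_0$, let $\mathcal P_n$ be the set of parameters for which

- $\sigma^2$, every $\sigma_j^2$, and the eigenvalues of $\Lambda^T\Lambda/\theta$ lie in $[C_0^{-1},C_0]$;
- $\|\Lambda\|_{\rm row}\le\ell$ and $\|c\|\le B$;
- $\gamma$ has at most $d$ non-zero entries, of arbitrary size.

Necessarily $\theta\le Cp$. The loadings are *evenly spread* if $\ell^2\asymp\theta/p$.

A *rule* is a possibly randomized map from $(X,Y)$ to a design $\hat E$ with $p$ columns and a response $Y^*$. It is *asymptotically exact* if, along every sequence of parameters in $\mathcal P_n$, there are numbers $s=\sigma+o(1)$ such that

(E1) the total variation distance between the laws of $(\hat E,Y^*)$ and $(\hat E,\hat E\gamma+s\epsilon^*)$ tends to zero, where $\epsilon^*$ is an independent standard normal vector;

(E2) $\max_j\big|\|\hat E_j\|^2/n-\sigma_j^2\big|\to0$ in probability.

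Condition (E2) says that each column is as long as the true idiosyncratic column $E_j$. It excludes rules that obtain (E1) by discarding information.

### 3.2 Asymptotic exactness

We use the following conditions.

(A1) $B^2\{\theta^{-1}+p/(n\theta^2)\}\to0$.

(A2) $dL/n\to0$ and $d\ell^2/\theta\to0$.

(A3) $d^2(\ell^2+L/n)\,pL/(n\theta^2)\to0$.

For evenly spread loadings, (A2) says that $d\log p=o(n)$ and $d=o(p)$. In that case (A3) follows from (A1) and (A2) if either $d\log p=O(\sqrt n)$ or $\theta\asymp p$.

Let $\delta$ be the largest of the four quantities in (A1)–(A3). Take any $\pi\to0$ such that $\delta=o(\pi^r)$ for every fixed $r$, for example $\pi=1/\log(1/\delta)$. Let

$$\Psi=\mathrm{Var}(x\mid\hat\Gamma_1^Tx),$$

where $x\sim N(0,\Sigma)$ is a new observation and $\hat\Gamma_1$ is held fixed.

**Proposition 1.** *Let $Z$ be a $p\times m$ standard normal matrix, constructed from the pilot blocks and auxiliary randomness, and independent of $(\hat\Gamma_1,\hat\Phi,\hat a)$. Suppose that*

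*(R1) $\rho=\hat E\{\beta-(\hat\Gamma_3-k^{-1/2}\hat\Phi^{-1/2}Z)\hat a\}$ satisfies $\|\rho\|=o_p(1)$, and*

*(R2) $P(\|M\|\le\pi)\to1$.*

*Then, with $s^2=\tau^2+\pi$, the total variation distance between the laws of $(\Psi,\hat E,Y^*)$ and $(\Psi,\hat E,\hat E\gamma+s\epsilon^*)$ tends to zero.*

**Theorem 3.1.** *Under (A1)–(A3), the hypotheses of Proposition 1 hold and the rule (3) is asymptotically exact. Given $\Psi$, the $n^*=n(1-o(1))$ rows of $\hat E$ are independent $N(0,\Psi)$ vectors, and*

$$d\,\|\Psi-\Phi\|_{\max}=o_p(1). \tag{4}$$

By (4), the eigenvalues of the $d\times d$ principal submatrices of $\Psi$ are asymptotically those for $\Phi$. The irrepresentable constant of $\Psi$ also tends to zero.

### 3.3 Sharpness

In this subsection, $m=1$ and $\ell\ge2\sqrt{\theta/p}$. The first result shows that (A1) cannot be weakened when $B$ is bounded, even with unlimited computation.

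**Theorem 3.2.** *If an asymptotically exact rule exists, then $\theta\to\infty$ and $n\theta^2/p\to\infty$.*

A *linear filter* is a rule $\hat E=AX$, $Y^*=AY+\xi$, where $A$ and $\xi$ are generated from $X$ alone, and $\xi$ is symmetric about zero given $(X,A)$. Including any number of estimated factors as unpenalized regressors amounts to such a filter. The spectral transformations of [6] are also linear filters.

**Theorem 3.3.**

*(a) If a linear filter is asymptotically exact, then $\theta/\min(\sqrt p,n)\to\infty$.*

*(b) If $B\sqrt p/\theta\to0$ and $L=o(n)$, then the linear filter $(Q^TX_0,Q^TY_0)$ is asymptotically exact for every $d$, provided that $\pi\to0$ slowly enough.*

*(c) If $p=o(n)$, projecting out the first principal component is not asymptotically exact, whatever $\theta$ is.*

Parts (a) and (c) concern the whole distribution. A particular statistic may still behave correctly after a filter that is not exact.

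## 4. APPLICATIONS TO SELECTION AND INFERENCE

By Theorem 3.1, every procedure applied to $(\hat E,Y^*)$ has, up to $o(1)$, the same error probabilities as in an ordinary Gaussian linear model. The same holds for any bounded risk, such as the false discovery rate. The procedure may include cross-validation, adaptive weights or resampling.

For two examples, let $\hat\gamma$ minimize $\|Y^*-\hat Eg\|^2/(2n^*)+\mu\|g\|_1$, where $\mu=K\sqrt{L/n}$. Define the debiased estimator, in the sense of [21], by

$$\tilde\gamma_j=\hat\gamma_j+\hat E_j^T(Y^*-\hat E\hat\gamma)/\|\hat E_j\|^2 .$$

**Corollary 4.1.** *Assume (A1)–(A3). There are constants $K,K'$, depending only on $C_0$, for which the following hold.*

*(a) If every non-zero $|\gamma_j|$ is at least $K'\sqrt{L/n}$, then $P(\mathrm{sign}\,\hat\gamma=\mathrm{sign}\,\gamma)\to1$.*

*(b) If the loadings are evenly spread, $dL=o(\sqrt n)$ and $d\sqrt L=o(p)$, then $\sqrt n\,\sigma_j(\tilde\gamma_j-\gamma_j)/\sigma\to N(0,1)$ in distribution, for any sequence of indices $j$.*

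The variance in (b) is that of least squares with observed factors and known support. Both parts allow $p\gg n$. When $p=O(n)$ and $B$ is bounded, they allow $\theta$ to diverge arbitrarily slowly.

## 5. CONCLUSION

For evenly spread loadings, bounded confounding and standard sparsity, regression with latent factors reduces without loss to ordinary regression exactly when $\theta\gg1+\sqrt{p/n}$. Below $\min(\sqrt p,n)$, the reduction cannot be a linear filter.

The proofs use normality, a diagonal $\Phi$, and a known number of factors of comparable strength. Condition (A3) is not shown to be necessary, and the threshold for linear filters is determined only for $p=O(n^2)$. The matrix $\Psi$ has rank $p-m$, reflecting that $\gamma$ is identified through sparsity, so methods that need an invertible design do not apply directly. The results are asymptotic, and no numerical study is reported.

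## APPENDIX A. PROOFS OF MAIN RESULTS

All bounds hold along an arbitrary sequence of parameters, and hence uniformly on $\mathcal P_n$. Write

$$\kappa^2=\frac1\theta+\frac{p}{k\theta^2},\qquad \lambda^2=\frac{L}{\pi k},\qquad \nu=k^{-1/2}+(\ell+\lambda)d\lambda .$$

Call a sequence *negligible* if it is $o(\pi^r)$ for every $r$. By (A1)–(A3) and the choice of $\pi$, the sequences

$$B\kappa,\qquad d\ell^2\kappa^2,\qquad d\lambda^2,\qquad \nu\sqrt p/\theta,\qquad \nu\kappa \tag{5}$$

are negligible. For the last one, use $\nu\kappa\le\kappa+(\sqrt d\,\ell\kappa)(\sqrt d\,\lambda)+d\lambda^2\kappa$.

*Proof of Proposition 1.* Let $e$ be the vector of errors in (2) for the rows of $X_0$. By (2) and (3),

$$Y^*=\hat E\gamma+\rho-k^{-1/2}\hat E\hat\Phi^{-1/2}Z\hat a+(\pi I-M)_+^{1/2}\zeta+Q^Te. \tag{6}$$

Condition on the pilot blocks, $Z$, $X_0$ and $\zeta$. Then only $Q^Te\sim N(0,\tau^2I)$ is random. Deleting $\rho$ from (6) therefore changes the joint law by at most $\mathbb E\min(1,\|\rho\|/\tau)$ in total variation. This tends to zero by (R1).

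After deleting $\rho$, condition only on $(\hat\Gamma_1,\hat\Phi,\hat a,X_0)$, which determines $\Psi$, $\hat E$ and $M$. The last three terms of (6) are independent centered normal vectors, with covariances $M$, $(\pi I-M)_+$ and $\tau^2I$. On the event $\|M\|\le\pi$, these add up to $s^2I$. Now apply (R2). □

*Proof of Theorem 3.1.* Use the notation of Lemma 3 and take $Z=Z_3$. It is independent of $(\hat\Gamma_1,\hat\Phi,\hat a)$, because these do not use the block that produces $\hat\Gamma_3$. Put

$$a=H_1^{-1}(I+\Theta)^{-1}c. \tag{7}$$

Then $\beta=\Gamma H_1a$ and $\|a\|=O_p(B/\theta)$. By Lemma 5, $\|\hat a-a\|=O_p(\nu/\theta)$.

Since $\hat E\hat\Gamma_1=0$, we have $\hat E\Gamma=-\hat E\Xi_1H_1^{-1}$. Hence

$$\rho=-\hat E\Xi_1H_1^{-1}(H_1a-H_3\hat a)-\hat ER_3\hat a .$$

For any $p\times m$ matrix $J$ independent of $X_0$,

$$\|\hat EJ\|\le\|X_0J\|=O_p\{\sqrt n(\|J\|+\|\Lambda^TJ\|)\}.$$

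Lemma 3 therefore gives

$$\|\hat E\Xi_1\|=O_p(\sqrt{p/\pi}),\qquad \|\hat ER_3\|=O_p(\theta\kappa/\sqrt\pi). \tag{8}$$

It also gives $\|H_1a-H_3\hat a\|=O_p\{(\nu+Bk^{-1/2})/\theta\}$. As $\sqrt{p/k}\le\theta\kappa$, we obtain

$$\|\rho\|=O_p\big[\pi^{-1/2}\{\nu\sqrt p/\theta+(B+\nu)\kappa\}\big].$$

By (5), this proves (R1).

Next, $\|X_0\|^2=O_p(n\theta+p)$, so

$$\|M\|=O_p\Big\{\frac{(B+\nu)^2}{\theta^2}\cdot\frac{n\theta+p}{k}\Big\}=O_p\{(B+\nu)^2\kappa^2/\pi\}=o_p(\pi).$$

This proves (R2). Since $s^2=\sigma^2+O(B^2/\theta)+\pi$, Proposition 1 yields (E1).

Given $\hat\Gamma_1$, regress the rows of $X_0$ on those of $X_0\hat\Gamma_1$ in the population. The residual matrix $X'$ has independent $N(0,\Psi)$ rows. It is independent of $X_0\hat\Gamma_1$, and hence of $Q$. Thus $\hat E=Q^TX'$ has independent $N(0,\Psi)$ rows. Lemma 4 and (5) give (4). Finally, (E2) follows from (4), chi-square concentration and $L=o(n)$. □

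*Proof of Theorem 3.2.* Suppose that $\theta\le C(1+\sqrt{p/n})$ along a subsequence. Take $\Phi=I$, $\sigma=c=1$ and $\gamma=(\gamma_1,0,\dots,0)^T$. Set $\Lambda_1=0$, and give the other loadings independent fair signs and magnitude $\sqrt{\theta/(p-1)}$. Average over these signs. Then $Y=\gamma_1X_1+V$, where $V=F+\epsilon$, and $X_1\sim N(0,I_n)$ is independent of $V$ and of the remaining columns $X_{-1}$.

We first bound the mutual information $I(F;X_{-1})$. Revealing the signs gives $I(F;X_{-1})\le\frac n2\log(1+\theta)$. For a second bound, note that the columns are independent given $F$. The chi-square divergence of each from $N(0,I_n)$ is $\cosh\{\theta\|F\|^2/(p-1)\}-1$. Therefore

$$I(F;X_{-1})\le(p-1)\,\mathbb E\log\cosh\frac{\theta\|F\|^2}{p-1}\le\frac{\theta^2n(n+2)}{2(p-1)} .$$

The smaller of the two bounds is $O(n)$.

As $V$ and $X_{-1}$ are independent given $F$, it follows that $I(F;X_{-1},V)\le O(n)+\frac n2\log2$. The normal distribution maximizes entropy for a given second moment. Hence, for some constant $\alpha>0$,

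$$\mathbb E\|F-\mathbb E(F\mid X_{-1},V)\|^2\ge n\exp\{-2I(F;X_{-1},V)/n\}\ge\alpha n .$$

The same bound holds for $\epsilon=V-F$.

The gradient of the conditional log density of $V$ given $X_{-1}$ is $-\mathbb E(\epsilon\mid X_{-1},V)$. The Fisher information for $\gamma_1$ is consequently

$$\mathbb E\{X_1^T\mathbb E(\epsilon\mid X_{-1},V)\}^2=\mathbb E\|\mathbb E(\epsilon\mid X_{-1},V)\|^2\le(1-\alpha)n .$$

Let $q_h$ be the density of the data when $\gamma_1=h/\sqrt n$. Integrating the derivative of $\sqrt{q_h}$ gives

$$\int(\sqrt{q_h}-\sqrt{q_0})^2\le(1-\alpha)h^2/4 .$$

For an asymptotically exact rule, $\sqrt n\,\hat E_1^TY^*/\|\hat E_1\|^2$ converges in law to $N(h,1)$ under $q_h$. Hellinger distance does not increase under randomized maps, and it is lower semicontinuous under weak convergence. So

$$2(1-e^{-h^2/8})\le(1-\alpha)h^2/4$$

for every $h$. This is false for small $h>0$. □

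*Proof of Theorem 3.3.* We first show that an asymptotically exact linear filter satisfies

$$\|\hat E\beta\|=o_p(1). \tag{9}$$

Put $r=\hat E\beta$. By (2), $Y^*-\hat E\gamma=r+(Ae+\xi)$, and the bracket is symmetric given $(X,A)$. So the event

$$\{r\ne0,\ r^T(Y^*-\hat E\gamma)\ge\|r\|^2\}$$

has probability at least $P(r\ne0)/2$. Under the ideal law in (E1), its conditional probability given $r\ne0$ is $P(N(0,1)\ge\|r\|/s)$. The two unconditional probabilities differ by $o(1)$, which forces (9).

(a) Take $\Phi=I$, $\sigma=c=1$ and $\gamma=0$. With independent fair signs $z_j$, let

$$\Lambda_j=\sqrt{\theta/p}+hz_j,\qquad h=\min\big(n^{-1/2},\tfrac12\sqrt{\theta/p}\big).$$

Given $(X,F,A)$, the signs remain independent. Their log odds are

$$2hF^T(X_j-\sqrt{\theta/p}\,F)=2h^2\|F\|^2z_j+2hF^TE_j .$$

Since $h^2n\le1$, with probability tending to one at least half of these are bounded by a constant. The corresponding signs have conditional variances at least $1/C$.

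The matrix $\hat E=AX$ is fixed by the conditioning, and all its columns have squared length of order $n$ by (E2). If $u$ is the conditional mean of $\hat E\Lambda$, the conditional moments therefore satisfy

$$\mathbb E\|\hat E\Lambda\|^2\ge\|u\|^2+h^2np/C,\qquad \mathbb E\|\hat E\Lambda\|^4\le C(\|u\|^2+h^2np)^2 .$$

By the Paley–Zygmund inequality, $\|\hat E\Lambda\|^2\ge\min(p,n\theta)/C$ with probability bounded away from zero. Here $\beta=\Lambda/(1+\|\Lambda\|^2)$. Thus (9) requires $\min(p,n\theta)/\theta^2\to0$, which is the claim.

(b) Choose $\pi$ as in Section 3.2, with $\delta=B^2p/\theta^2+L/n$. Then $\kappa\to0$ and $L/k\to0$, so Lemmas 1–4 apply. By (7) and (8),

$$\|\hat E\beta\|=\|\hat E\Xi_1a\|=O_p(\pi^{-1/2}B\sqrt p/\theta)=o_p(1).$$

Now $Q^TY_0=\hat E\gamma+\hat E\beta+Q^Te$. The first step in the proof of Proposition 1 gives (E1) with $s=\tau$, and $\tau^2-\sigma^2\le CB^2/\theta\le C\delta$. Condition (E2) follows from Lemma 4 as before.

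(c) By Theorem 3.2, we may assume that $\theta\to\infty$. Take $c=1$, all loadings equal to $\sqrt{\theta/p}$, and $\sigma_j^2$ alternately equal to 1 and 2. The angle between $\Gamma$ and $\Lambda$ is then bounded away from zero.

Since $p=o(n)$, we have $X^TX/n=\Sigma^{1/2}(I+o_p(1))\Sigma^{1/2}$ in operator norm. The leading eigenvector $\hat u$ thus has an angle $o_p(1)$ with $\Lambda$, and the least singular value of $X$ is at least $\sqrt n/2$ with probability tending to one. Hence

$$\|\hat E\beta\|=\min_t\frac{\|X(\Gamma-t\hat u)\|}{1+\Theta}\ge C^{-1}\sqrt{n/\theta}\to\infty .$$

This contradicts (9). □

*Proof of Corollary 4.1.* By Proposition 1 and Theorem 3.1, we may assume that $Y^*=\hat E\gamma+s\epsilon^*$. Condition on $\Psi$.

(a) We use the primal–dual argument of [18]. Let $S$ be the support, $z=\mathrm{sign}\,\gamma_S$ and $G=\hat E_S^T\hat E_S/n^*$. Let $g$ vanish outside $S$, with

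$$g_S=\gamma_S+G^{-1}(s\hat E_S^T\epsilon^*/n^*-\mu z).$$

By (4), $\|\Psi_{SS}^{-1}z\|_\infty\le2C_0$ and $\max_{j\notin S}|\Psi_{jS}\Psi_{SS}^{-1}z|=o(1)$.

Write $G=\Psi_{SS}^{1/2}W\Psi_{SS}^{1/2}$ and $w=\Psi_{SS}^{-1/2}z$. The matrix $W$ is rotation invariant, and $\|W-I\|=O_p(\sqrt{d/n})$. So $W^{-1}w$ equals $(1+o_p(1))w$ plus a uniformly oriented vector orthogonal to $w$, of length $O_p(\sqrt{d/n})\|w\|$. Concentration on the sphere gives

$$\|G^{-1}z\|_\infty\le2C_0+o_p(1)+O_p(\sqrt{dL/n}).$$

A normal tail bound now gives $\|g-\gamma\|_\infty\le C(1+K)\sqrt{L/n}$ with probability tending to one. Thus $g$ has the correct signs if $K'$ is large.

The residual $r=Y^*-\hat Eg$ satisfies $\|r\|^2/n^*\le s^2+o_p(1)$. For $j\notin S$, given $(\hat E_S,\epsilon^*)$, the variable $\hat E_j^Tr/n^*$ is normal. Its mean is $\mu\Psi_{jS}\Psi_{SS}^{-1}z=o(\mu)$ and its variance is at most $C/n$. For large $K$, all these variables are smaller than $\mu$ in absolute value with probability tending to one. Hence $g$ is the unique minimizer.

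(b) By [16], with probability tending to one, for all $u$,

$$\|\hat Eu\|/\sqrt{n^*}\ge\tfrac14\|\Psi^{1/2}u\|-9\max_j\Psi_{jj}^{1/2}\sqrt{L/n^*}\,\|u\|_1 .$$

Together with (4), this bounds the restricted eigenvalue of order $d$ away from zero. For large $K$, we also have $\mu\ge2s\|\hat E^T\epsilon^*\|_\infty/n^*$ with probability tending to one. Under these two conditions, $\|\hat\gamma-\gamma\|_1\le Cd\mu$; see [4].

For evenly spread loadings, Lemma 4 gives $\|\Psi-\Phi\|_{\max}=O_p(1/p+L/k)$. Consequently,

$$\tilde\gamma_j-\gamma_j=\frac{s\hat E_j^T\epsilon^*}{\|\hat E_j\|^2}+O_p\Big\{\Big(\frac1p+\frac Lk+\sqrt{\frac Ln}\Big)d\sqrt{\frac Ln}\Big\}.$$

Since $L/k=o(\sqrt{L/n})$, the remainder is $o_p(n^{-1/2})$. The claim follows from (E2). □

## APPENDIX B. TECHNICAL LEMMAS

The estimators studied here are defined in Appendix C. Within each proof, $X,Y,F,E$ refer to the block being used. Lemmas 1–4 need only $\kappa\to0$ and $L/k\to0$.

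We use three standard facts about a matrix $E$ with $k$ independent $N(0,\Phi)$ rows; see [17].

- $\|E\|=O_p(\sqrt k+\sqrt p)$.
- $\|EE^T-\mathrm{tr}(\Phi)I\|=O_p(\sqrt{kp}+k)$.
- If $dL=o(k)$, then $\|Eu\|^2=k\,u^T\Phi u\,(1+o_p(1))$, uniformly over $\|u\|_1\le2\sqrt d\|u\|$.

**Lemma 1.** *Divide each $v_i$ by $\theta\sqrt k$, which leaves all later estimators unchanged. Then $\|v_i\|=O_p(\kappa)$. With probability tending to one, the singular values of $\Lambda^Tv_i$ lie in $[C^{-1},C]$.*

*Proof.* Let $A=A_i$. A variance calculation for the random partition gives $\Lambda_A^T\Lambda_A=\Lambda^T\Lambda/3+O_p(\ell\sqrt\theta)$. Its eigenvalues are therefore of order $\theta$. Also $\|E_A\Lambda_A\|=O_p(\sqrt{k\theta})$. Hence

$$\|X_AX_A^T-\mathrm{tr}(\Phi_A)I-F\Lambda_A^T\Lambda_AF^T\|=O_p(k\sqrt\theta+\sqrt{kp})=O_p(k\theta\kappa).$$

The non-zero eigenvalues of $F\Lambda_A^T\Lambda_AF^T$ are of order $k\theta$. By the Davis–Kahan theorem, the singular values of $F^TU_i/\sqrt k$ tend to one. Before rescaling,

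$$\Lambda^Tv_i=\Lambda_A^T\Lambda_AF^TU_i+O_p(\sqrt{k\theta}),\qquad \|v_i\|\le\|X_A\|=O_p(\sqrt{k\theta+p}).$$

Both claims follow. □

From now on, $v_i$ has this scaling. We condition on block 1 and the partition, on the event that the singular value bounds hold and $\|v_i\|\le1$.

**Lemma 2.** *Let $D$ be diagonal with $|D_{jj}|\le C|\hat\sigma_j^2-\sigma_j^2|$. For any matrix $J$ fixed by this conditioning, $\|DJ\|_F=O_p(\|J\|_F/\sqrt k)$.*

*Proof.* In (12), the matrices $v'$ and $v''$ have disjoint row supports, neither containing $j$. Let $\Lambda_j^T$ be the $j$-th row of $\Lambda$. Then

$$\Sigma_{j\cdot}v'=\Lambda_j^T\Lambda^Tv',\qquad \Sigma_{j\cdot}v''=\Lambda_j^T\Lambda^Tv'',\qquad v''^T\Sigma v'=(\Lambda^Tv'')^T\Lambda^Tv'.$$

With $\Sigma$ in place of $S$, the expression (12) therefore equals $\Sigma_{jj}-\|\Lambda_j\|^2=\sigma_j^2$.

Let $\Delta_j$ be the norm of the error in the sample covariance of $(x_j,v'^Tx,v''^Tx)$. This normal vector has bounded dimension and covariance, so $\mathbb E\Delta_j^2\le C/k$. With probability tending to one, the three inverses occurring in (12) are bounded. On that event the truncated estimates satisfy $|\hat\sigma_j^2-\sigma_j^2|\le C\Delta_j$ for all $j$. Apply Markov's inequality. □

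The next lemma supplies the exactly normal error on which the transformation rests.

**Lemma 3.** *For $i=1,2,3$,*

$$\hat\Gamma_i=\Gamma H_i+\Xi_i,\qquad \Xi_i=k^{-1/2}\hat\Phi^{-1/2}Z_i+R_i ,$$

*where $Z_i$ is standard normal and independent of the partition and of all data outside block $i+2$. Moreover:*

*(a) $H_i=H_0+O_p(k^{-1/2})$, where $H_0$ does not depend on $i$ and has singular values in $[C^{-1},C]$.*

*(b) $\Lambda^TR_i=0$ and $\|R_i\|=O_p(\theta\kappa/\sqrt k)$.*

*(c) $\|\Xi_i\|=O_p(\sqrt{p/k})$, $\|\Lambda^T\Xi_i\|=O_p(\sqrt{\theta/k})$ and $\|\Xi_i\|_{\rm row}=O_p(\theta\kappa\sqrt{L/k})$.*

*(d) The singular values of $\Lambda^T\hat\Gamma_i$ are of order $\theta$ with probability tending to one. The matrix $\Omega_i=\hat\Gamma_i(\Lambda^T\hat\Gamma_i)^{-1}$ satisfies $\|\Omega_i\|=O_p(\kappa)$ and $\|\Omega_i\|_{\rm row}=O_p(\ell/\theta+\kappa\sqrt{L/k})$.*

*Proof.* Condition on all other blocks and drop the index $i$. Write $E=G\Phi^{1/2}$, with $G$ standard normal. Let $V$ be an orthonormal basis of the column space of $\Phi^{1/2}v$. Put

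$$W=Xv,\qquad T=W^TW/k,\qquad U=WT^{-1/2}/\sqrt k .$$

The matrix $U$ has orthonormal columns and is a function of $(F,GV)$. This pair is independent of $G(I-VV^T)$. Hence, with an auxiliary $m\times m$ standard normal matrix $G'$,

$$Z=(I-VV^T)G^TU+VG'$$

is exactly standard normal. Its conditional law does not depend on the conditioning, which proves the independence.

The eigenvalues of $v^T\Sigma v$ are bounded above and below. The sample covariances of $(F,GV,W)$ have errors $O_p(k^{-1/2})$. Therefore

$$H'=F^TU/\sqrt k=H_0+O_p(k^{-1/2}),\qquad H_0=\Lambda^Tv(v^T\Sigma v)^{-1/2},$$

and

$$VV^TG^TU/\sqrt k=\Phi^{1/2}vT^{-1/2}+O_p(k^{-1/2}).$$

Since $SvT^{-1/2}=X^TU/\sqrt k$, it follows that

$$SvT^{-1/2}=\Lambda H'+\Phi vT^{-1/2}+k^{-1/2}\Phi^{1/2}Z+O_p(k^{-1/2}),$$

with the remainder measured in operator norm.

Let $D=\hat\Phi^{-1}\Phi-I$ and $D'=\hat\Phi^{-1}\Phi^{1/2}-\hat\Phi^{-1/2}$. Substitution in (13) gives $\hat\Gamma=\Gamma H'+k^{-1/2}\hat\Phi^{-1/2}Z+R'$, where

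$$R'=\{D\Gamma H'+DvT^{-1/2}+O_p(k^{-1/2})\}+k^{-1/2}D'Z .$$

By Lemma 2, the term in braces has norm $O_p(\sqrt{\theta/k})$. As $D'$ is bounded and independent of $Z$,

$$\|D'Z\|=O_p(\|D'\|_F)=O_p(\sqrt{p/k}),\qquad \|\Lambda^TD'Z\|=O_p(\sqrt\theta).$$

Thus $\|R'\|=O_p(\theta\kappa/\sqrt k)$ and $\|\Lambda^TR'\|=O_p(\theta/\sqrt k)$. Set

$$H=H'+\Theta^{-1}\Lambda^TR',\qquad R=R'-\Gamma\Theta^{-1}\Lambda^TR'.$$

Since $\|\Gamma\Theta^{-1}\Lambda^T\|\le C$, this proves (a) and (b).

Part (c) follows from (b), normal tail bounds, $\theta\le Cp$ and $\theta\kappa\ge1$. For (d), use $\Lambda^T\hat\Gamma=\Theta H+\Lambda^T\Xi$, $\|\Gamma\|\le C\sqrt\theta$ and $\|\Gamma\|_{\rm row}\le C\ell$. □

**Lemma 4.** $\|\Psi-\Phi\|_{\max}=O_p(\ell^2\kappa^2+L/k)$.

*Proof.* Let $w=\Omega_1^Tx=f+\Omega_1^T\eta$ and $J=\Omega_1^T\Phi\Omega_1$, so that $\|J\|=O_p(\kappa^2)$. Then $\Psi$ is the conditional covariance of $x-\Lambda w=\eta-\Lambda\Omega_1^T\eta$ given $w$. Hence

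$$\begin{aligned}
\Psi-\Phi={}&\Lambda J\Lambda^T-\Lambda\Omega_1^T\Phi-\Phi\Omega_1\Lambda^T\\
&-(\Phi\Omega_1-\Lambda J)(I+J)^{-1}(\Phi\Omega_1-\Lambda J)^T .
\end{aligned}$$

The largest entry is $O_p(\ell^2\kappa^2+\ell\|\Omega_1\|_{\rm row}+\|\Omega_1\|_{\rm row}^2)$. Apply Lemma 3(d) and $1/\theta\le\kappa^2$. □

**Lemma 5.** *Under (A1)–(A3), with $a$ as in (7), $\|\hat a-a\|=O_p(\nu/\theta)$.*

*Proof.* In block 6,

$$Y=X\gamma+X\hat\Gamma_1a+u,\qquad u=e-X\Xi_1a .$$

For $i=1,2$, put $W_i=X\Omega_i=F+E\Omega_i$. Then $\|E\Omega_i\|=O_p(\kappa\sqrt k)$. Given the earlier blocks and auxiliary matrices, the rows of $(X,W_1,W_2,u)$ are independent normal vectors. Their coordinate variances are uniformly $O_p(1)$.

The covariance of a row of $X$ with the corresponding entry of $u$ is $-(\Phi+\Lambda\Lambda^T)\Xi_1a$. By Lemma 3(c), its largest entry is $O_p(B\kappa\sqrt{L/k})$.

For $W_2$, the covariance is $-(\Lambda^T+\Omega_2^T\Phi)\Xi_1a$. Because $Z_1$ is independent of $(\Omega_2,\hat\Phi)$, we have $\|\Omega_2^T\Phi\hat\Phi^{-1/2}Z_1\|=O_p(1)$. By Lemma 3(b) and (c), this covariance is $O_p(B\kappa/\sqrt k)$.

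The covariance of $W_2$ with $X_j$, row by row, is the $j$-th column of $\Lambda^T+\Omega_2^T\Phi$. Bernstein's inequality now yields

$$\frac{\|X^Tu\|_\infty}{k}=O_p\Big(\sqrt{\frac Lk}\Big),\quad \frac{\|W_2^Tu\|}{k}=O_p(k^{-1/2}),\quad \max_j\frac{\|W_2^TX_j\|}{k}=O_p(\ell+\lambda). \tag{10}$$

Let $P=I-W_1(W_2^TW_1)^{-1}W_2^T$, and let $P_F$ be the orthogonal projection on the columns of $F$. Then

$$PW_1=0,\qquad W_2^TP=0,\qquad \|P-(I-P_F)\|=O_p(\kappa).$$

The equality constraint in (14) determines $\alpha$ from $g$, and makes the residual equal to $P(Y-Xg)$. By (10), $\|X^TPu\|_\infty/k=O_p(\sqrt{L/k})=o_p(\lambda)$. So $g=\gamma$ is feasible with probability tending to one. On that event, $\Delta=\hat g-\gamma$ satisfies

$$\|\Delta\|_1\le2\sqrt d\|\Delta\|,\qquad \|X^TPX\Delta\|_\infty\le2k\lambda . \tag{11}$$

For $i=1,2$, write

$$X\Delta=W_i\Lambda^T\Delta+E\Delta-E\Omega_i\Lambda^T\Delta .$$

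The last term has norm $O_p(\kappa\ell\sqrt{dk})\|\Delta\|=o_p(\sqrt k)\|\Delta\|$. Use $i=2$ on the left of $P$ and $i=1$ on the right. Apply the third standard fact to $E$ and to $(I-P_F)E$, which has effectively $k-m$ independent rows. With probability tending to one,

$$\Delta^TX^TPX\Delta=\|(I-P_F)E\Delta\|^2+o_p(k)\|\Delta\|^2\ge k\|\Delta\|^2/C .$$

Together with (11), this gives $\|\Delta\|_1\le Cd\lambda$. Finally,

$$\Lambda^T\hat\Gamma_1(\hat a-a)=(W_2^TW_1)^{-1}W_2^T(u-X\Delta).$$

The right side is $O_p(\nu)$ by (10), and Lemma 3(d) completes the proof. □

## APPENDIX C. ALGORITHM FOR THE PILOT ESTIMATORS

In each step, $(X,Y)$ is the block being used and $S=X^TX/k$.

**Step 1. (Initial weights)** Assign the $p$ covariates independently and uniformly to three groups $A_1,A_2,A_3$. In block 1, let $U_i$ contain the $m$ leading left singular vectors of $X_{A_i}$. Let $v_i$ be the $p\times m$ matrix equal to $X_{A_i}^TU_i$ on the rows $A_i$ and to zero elsewhere.

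**Step 2. (Idiosyncratic variances)** For each $j$, let $v',v''$ be the weights of the two groups not containing $j$. In block 2, compute

$$S_{jj}-S_{j\cdot}v'(v''^TSv')^{-1}v''^TS_{\cdot j}. \tag{12}$$

Truncate this to $[C_0^{-1},C_0]$ to obtain $\hat\sigma_j^2$, and let $\hat\Phi=\mathrm{diag}(\hat\sigma_j^2)$.

**Step 3. (One likelihood step)** Put $v=v_1$. For $i=1,2,3$, compute in block $i+2$

$$\hat\Gamma_i=(\hat\Phi^{-1}Sv-v)(v^TSv)^{-1/2}. \tag{13}$$

The likelihood equations of factor analysis say that the columns of $\Phi^{-1}\Lambda$ span an invariant subspace of $\Phi^{-1}S-I$. Formula (13) is one step of the corresponding iteration.

**Step 4. (Confounding coefficient)** In block 6, with $\lambda=\sqrt{L/(\pi k)}$, let $(\hat g,\hat a)$ minimize $\|g\|_1$ over $(g,\alpha)$ subject to

$$\|X^T(Y-Xg-X\hat\Gamma_1\alpha)\|_\infty\le k\lambda,\qquad \hat\Gamma_2^TX^T(Y-Xg-X\hat\Gamma_1\alpha)=0. \tag{14}$$

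If a step is undefined, its output is set to a fixed default. This happens with probability tending to zero. The whole transformation needs only matrix decompositions and one linear program.
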